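\documentclass[letterpaper]{article}
\usepackage{amsfonts,amsmath,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cr}{C_{\mathrm{rand}}}
\newcommand{\Cb}{C_{\mathrm{blind}}}
\newcommand{\Ca}{C_{\mathrm{aware}}}

\title{Spectral Capacity Bounds for Noisy Continuous Time Channels\\ with Interference and Arbitrary I.I.D.\ Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ivan, Mitzenmacher, Thaler and Yuen \cite{IMTY12} determined when adversarial delays make the capacity of a continuous time channel with interference finite, and asked about random delays. We treat i.i.d.\ delays with an \emph{arbitrary} known distribution, in the three noise models of Khanna and Sudan \cite{KS11}. In each model the capacity is governed by an explicit functional of the Fourier transform of the delay law. Under random bit flips at a rate $0<\eps<1/2$, it is within a constant factor of a Shannon-type integral. Against an adversary who flips a small fraction $\eps>0$ of the bits without seeing the delays, it is within a constant factor of an effective bandwidth. If the adversary also sees the delays, it lies between constant multiples of the measures of two level sets of the spectrum, at levels polynomial in $\eps$. All constants depend on $\eps$ alone, and not on the delay law, the granularity $M$ of time, or the collision resolution of the receiver.

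As a consequence, for the worst i.i.d.\ law with maximum or mean delay at most $D$, and for fixed small $\eps>0$, the threshold between infinite and finite capacity in the three models is at $D=\Theta(M\log^2M)$, $\Theta(M\log M)$ and $\Theta(M)$. The first threshold also holds without noise, although the formula for general laws then fails.
\end{abstract}

\section{Introduction}
We study how much information survives when every symbol sent over a channel is delayed independently at random. The setting is due to Khanna and Sudan \cite{KS11}. Each unit of time is cut into $M$ slots, one bit is sent per slot, and bits may be flipped as well as delayed. For exponential delays and a receiver who counts arrivals exactly, they proved that capacity is unbounded in $M$ if flips occur at a small rate and are random, or are chosen by an adversary who cannot see the delays. It is bounded if the adversary can see them.

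Ivan, Mitzenmacher, Thaler and Yuen \cite{IMTY12} added \emph{interference}: the receiver can count simultaneous arrivals only up to $k$. For adversarial delays they found the finite capacity threshold, which is at $\Theta(M\log\min\{k,M\})$ for the maximum delay and at $\Theta(\sqrt{M\min\{k,M\}})$ for the average delay. They left random delays open.

Behind both papers is a general question: what feature of the timing uncertainty limits communication? We answer it for i.i.d.\ delays at a fixed positive noise rate. The feature is the modulus of the Fourier transform of the delay law, and each noise model selects a different functional of it. We assume nothing about the law. It may have atoms, gaps or infinite mean, and it may vary arbitrarily with $M$.

Two conclusions stand out. First, under random flips, or a small rate of flips that ignore the delays, interference costs only a constant factor. A receiver who sees the {\sf OR} of the arrivals does nearly as well as one who sees their sum. Second, at the worst delay law, each step up in the power of the noise lowers the finite capacity threshold by one factor of $\log M$.

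\medskip\noindent\textbf{Related Work.}
The closest results are those of \cite{KS11,IMTY12}. The theorems of \cite{KS11} on random delay concern one law, have no interference, and decide only whether the capacity is finite.

Independent delays form an infinite-server queue. Timing channels through queues were studied by Anantharam and Verd\'u \cite{AV96}, and jammers who delay packets by Giles and Hajek \cite{GH02}. Infinite-server channels with identical particles arise in molecular communication. Rose and Mian \cite{RM16} bound their capacity, with explicit results for exponential delays. Eckford and Chae \cite{EC14} give scaling laws in the numbers of slots and molecules. Farsad et al.\ \cite{FMEG16} obtain polylogarithmic lower bounds for diffusing particles with finite lifetimes. Woo \cite{Woo26} analyzes the information between a Poisson process and a displaced copy of it. We know of no published bounds that match uniformly over all delay laws.

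Several of our tools are borrowed. Our Poisson approximation adapts the determinant bound of Han and Niles-Weed \cite{HN24} for permutation mixtures. Bounding information through a covering follows Yang and Barron \cite{YB99}, and was used for permutation channels in \cite{TP23,HN24}. Our decoder combines estimation on a net, in the tradition of Le Cam and Birg\'e \cite{Bir83}, with the one-step correction of semiparametric statistics \cite{BKRW93}. For a filtered Gaussian channel, the fact that binary inputs can come close to Shannon's formula \cite{Sha49} goes back to \cite{OWZ88}.

\section{Model and Summary of Results}
\noindent\textit{Modeling Time and Delays.}
A message lasting $T$ units at granularity $M$ is a codeword $x\in\{0,1\}^n$, where $n=MT$. Symbol $i$ arrives at time $i+\Delta_i$. The delays $\Delta_i$ are i.i.d.\ with law $p=(p_0,p_1,\dots)$, which both parties know.

\medskip\noindent\textit{Modeling Noise.}
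Fix a noise rate $\eps<1/2$. We consider three channels.
\begin{itemize}
\item \textit{Random noise:} each bit is flipped independently with probability $\eps$.
\item \textit{Blind adversary:} an adversary who knows the code and the message, but not the delays, flips at most $\eps n$ bits.
\item \textit{Delay-aware adversary:} as above, but the adversary also sees every $\Delta_i$.
\end{itemize}
Adversaries may randomize. In \cite{KS11} these channels are written $N^P|D^P$, $N^A|D^P$ and $D^P|N^A$.

\medskip\noindent\textit{Modeling Interference.}
Let $N_t$ be the number of symbols that arrive at time $t$ and equal 1 after the flips. The receiver sees $Y_t=\min\{k,N_t\}$ for $1\le t\le n$, where $1\le k\le\infty$ is the \emph{collision resolution}. Both $p$ and $k$ may depend on $M$, but not on $T$.

\medskip\noindent\textit{Rate and Capacity.}
Logarithms are natural. We write $\Cr$, $\Cb$ and $\Ca$ for the supremum of the rates, in nats per slot, of deterministic codes whose average error probability tends to zero as $n\to\infty$, against the worst adversary if there is one. If this supremum is $C$, the capacity at granularity $M$ is $R(M)=MC$. The channel has \emph{finite capacity} if $\limsup_M R(M)<\infty$.

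\medskip\noindent\textit{The Spectrum.}
Let $h(\theta)=|\sum_jp_je^{ij\theta}|^2$ on $[-\pi,\pi]$, with the measure $d\theta/2\pi$. Let $S:[0,1]\to[0,1]$ be the nonincreasing rearrangement of $h$. It is continuous, because $h$ is continuous on an interval, and $S(0)=1$. Define
\[
\beta(r)=\text{measure of }\{h\ge r\},\qquad
b=\text{the solution of }S(b)=b,\qquad
W=b+\frac12\int_0^b\log\frac{S(u)}{b}\,du .
\]
We call $b\in(0,1]$ the \emph{effective bandwidth}. Informally, if unit power is spread over the best band of measure $b$, then $S(u)/b$ is the signal-to-noise ratio, and it falls to 1 at the edge of the band. Parseval's identity gives $\sum_jp_j^2=\int_0^1S$, so
\begin{equation}\label{eq:basic}
b^2\le\sum_jp_j^2\le2b,\qquad \max_jp_j\ge b^2,\qquad b\le W\le b+\frac b2\log\frac1b .
\end{equation}

\subsection{Summary of Results}
Theorems \ref{thm:rand}, \ref{thm:blind} and \ref{thm:aware} show that for every $p$ and every $k$,
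\[
\Cr=\Theta(W),\qquad \Cb=\Theta(b),\qquad
\Omega\big(\beta(K\sqrt\eps)\big)\le\Ca\le O\big(\beta(10^{-8}\eps^6)\big).
\]
Here $K$ is an absolute constant and the implied constants depend only on $\eps$. All three statements assume $0<\eps<1/2$, and the second assumes that $\eps$ is below an absolute constant. We also show that $\Cr=W\pm O(b)$, which gives the exact leading term whenever $b=o(W)$.

For example, geometric delays with mean $D\ge1$ have $1/S(u)=1+4D(D+1)\sin^2(\pi u/2)$. Then $b$ and $W$ are both $\Theta(D^{-2/3})$. At $D=\Theta(M)$, both infinite capacity channels of \cite{KS11} therefore have $R(M)=\Theta(M^{1/3})$ for every $k$. Poisson delays with mean $D$ have $S(u)=\exp(-4D\sin^2(\pi u/2))$ and separate all three models: for fixed small $\eps>0$, as $D\to\infty$,
\[
\Cr\sim\frac{(\log D)^{3/2}}{6\pi\sqrt{2D}},\qquad
\Cb=\Theta\Big(\sqrt{\tfrac{\log D}{D}}\Big),\qquad
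\Ca=\Theta\Big(\tfrac1{\sqrt D}\Big).
\]
Section \ref{sec:ext} derives the finite capacity thresholds and treats the case $\eps=0$.

\section{Random Noise Channel}
We begin with random flips. The lemmas of this section serve the other two channels as well.

\begin{theorem}\label{thm:rand}
For each $0<\eps<1/2$ there are $c_\eps,K_\eps>0$ such that, for every delay law and every $k$,
\[
|\Cr-W|\le K_\eps b\qquad\text{and}\qquad c_\eps W\le\Cr\le K_\eps W .
\]
The two lower bounds on $\Cr$ also hold for $\eps=0$.
\end{theorem}

In the proofs, $n$ is large and $o(\cdot)$ refers to $n\to\infty$ with the channel fixed, uniformly over inputs. Norms are Euclidean unless marked. Products and functions of vectors are taken coordinatewise.

\subsection{The Delay Law as a Filter}
For $z\in[0,1]^n$, let $\mu_z$ be the law of $N=(N_1,\dots,N_n)$ when the symbols, after any flips, are independent and symbol $i$ is 1 with probability $z_i$. The mean of $\mu_z$ is $Pz$, where $P_{ti}=p_{t-i}$ for $t\ge i$ and $P_{ti}=0$ otherwise.

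Let $Q$ be the circulant matrix with $Q_{ti}=\sum_{j\equiv t-i\ (\mathrm{mod}\ n)}p_j$. Its rows sum to 1. The matrix $Q-P$ is nonnegative, and its row $t$ sums to $\tau_t=\Pr[\Delta_1\ge t]$, which tends to 0. Hence
\begin{equation}\label{eq:circ}
\|(Q-P)z\|=o(\sqrt n)\quad\text{for }z\in[0,1]^n,\qquad \|Q-P\|_F=o(\sqrt n).
\end{equation}
The squared singular values $\sigma_1^2\ge\dots\ge\sigma_n^2$ of $Q$ are the values of $h$ at the multiples of $2\pi/n$. By uniform continuity, $\sigma_j^2=S(j/n)+o(1)$ uniformly in $j$.

For $s\in(0,1]$, the \emph{band of width $s$} is the real subspace $V$ spanned by the $d=sn+O(1)$ Fourier modes with the largest values of $h$, taken in conjugate pairs. The orthogonal projection $\Pi$ onto $V$ is circulant. It commutes with $Q$ and has all diagonal entries equal to $d/n$. Also
\begin{equation}\label{eq:out}
\|Q(I-\Pi)w\|^2\le(S(s)+o(1))\,n\qquad\text{for }w\in[-1,1]^n .
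\end{equation}

Put $\rho=\sqrt{bn}$. Fix a maximal subset $\Net$ of $Q[0,1]^n$ with pairwise distances at least $4\rho$. Every point of $Q[0,1]^n$ is within $4\rho$ of $\Net$.

\begin{lemma}\label{lem:net}
(a) A ball of radius $j\rho$ contains at most $(j+1)^{2bn}$ points of $\Net$.
(b) $\log|\Net|\le(W+b)n$.
(c) For fixed $a>0$, the set $Q[0,1]^n$ contains at least $\exp\big(n(W-b-b\log(a\sqrt{2\pi e})-o(1))\big)$ points with pairwise distances at least $a\rho$.
\end{lemma}
\begin{proof}
Use the band of width $b$, and note that $\prod_{j\le d}(\sigma_j/\sqrt b)=e^{n(W-b+o(1))}$. By \eqref{eq:out}, the projections to $V$ of the points of $\Net$ are at least $2\rho$ apart. The balls of radius $\rho$ in $V$ around them have disjoint interiors, and comparing volumes gives (a).

The projections lie in a centered ellipsoid with semi-axes $\sigma_j\sqrt n\ge\rho/2$. The balls therefore lie in three times this ellipsoid. Thus $|\Net|\le\prod_{j\le d}(3\sigma_j/\sqrt b)$, which gives (b).

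For (c), let the columns of the $n\times d$ matrix $B$ be an orthonormal basis of $V$. The zonotope $\Pi[0,1]^n$ has volume $\sum_I|\det B_I|$, summed over all sets $I$ of $d$ rows \cite{She74}. By Cauchy--Binet, $\sum_I(\det B_I)^2=1$. Every row has norm $\sqrt{d/n}$, so $|\det B_I|\le(d/n)^{d/2}$ by Hadamard's inequality. It follows that $\Pi Q[0,1]^n$ has volume at least $(n/d)^{d/2}\prod_{j\le d}\sigma_j$.

The balls of radius $a\rho$ around a maximal $a\rho$-separated subset of $\Pi Q[0,1]^n$ cover that set, and each has volume at most $(2\pi ea^2bn/d)^{d/2}$. So the subset has at least $\prod_{j\le d}\sigma_j/(a\sqrt{2\pi eb})$ points. Take their preimages in $Q[0,1]^n$.
\end{proof}

\subsection{Decoding from Empty Slots}
Our decoders use only the indicators $U_t=\mathbf 1\{N_t=0\}$, which are visible for every $k$. Let $N\sim\mu_z$, and write
\[
\lambda=Qz,\qquad \zeta=U-\E U,\qquad U=e^{-\lambda}+\kappa+\zeta .
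\]
Since $\E U_t=\prod_i(1-P_{ti}z_i)$, the bias $\kappa$ satisfies $|\kappa_t|\le\frac12\sum_jp_j^2+\tau_t\le b+\tau_t$. Thus $\|\kappa\|\le2\rho$ and $\|\kappa\|_1\le2bn$.

The loads of bins receiving independent, not necessarily identically distributed, balls are negatively associated \cite{DR98}. In particular, $\E\prod_tf_t(N_t)\le\prod_t\E f_t(N_t)$ whenever the $f_t\ge0$ are monotone in a common direction. (Symbols that are 0 or arrive late go to an extra bin.) Split a vector $u\in\R^n$ into its positive and negative parts. Cauchy--Schwarz and Hoeffding's lemma then give $\E e^{\ip u\zeta}\le e^{\|u\|^2/4}$, and so
\begin{equation}\label{eq:tail}
\Pr\big[|\ip u\zeta|\ge y\big]\le2\exp(-y^2/\|u\|^2)\qquad(y>0).
\end{equation}

Given an observed vector $U'\in\{0,1\}^n$, let $\hat\lambda$ be a point $\lambda'\in\Net$ that minimizes $\|U'-e^{-\lambda'}\|$.

\begin{lemma}\label{lem:est}
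With probability $1-o(1)$, we have $\|\hat\lambda-\lambda\|\le70\rho+11\|U'-U\|$ simultaneously for all $U'$.
\end{lemma}
\begin{proof}
Choose $\lambda^\circ\in\Net$ within $4\rho$ of $\lambda$. For $\lambda'\in\Net$ put $u(\lambda')=e^{-\lambda'}-e^{-\lambda^\circ}$. All coordinates of net points lie in $[0,1]$, so $\|u(\lambda')\|\ge\|\lambda'-\lambda^\circ\|/e$.

Consider the event that $\ip{u(\lambda')}\zeta\le\|u(\lambda')\|^2/4$ for every $\lambda'\in\Net$ at distance at least $40\rho$ from $\lambda^\circ$. Group the net points by the integer part $j$ of $\|\lambda'-\lambda^\circ\|/\rho$. By \eqref{eq:tail} and Lemma \ref{lem:net}(a), the event fails with probability at most
\[
\sum_{j\ge40}2(j+2)^{2bn}e^{-j^2bn/120}=o(1).
\]

Suppose that it holds. Write $U'=e^{-\lambda^\circ}+\zeta+w$, where $\|w\|\le6\rho+\|U'-U\|$. The minimality of $\hat\lambda$ gives $\|u(\hat\lambda)\|^2\le2\ip{u(\hat\lambda)}{\zeta+w}$. So either $\|\hat\lambda-\lambda^\circ\|<40\rho$, or $\|u(\hat\lambda)\|\le4\|w\|$ and hence $\|\hat\lambda-\lambda^\circ\|\le4e\|w\|$. Adding $4\rho$ gives the claim.
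\end{proof}

The error $70\rho$ can exceed the distance between our codewords. The next lemma gains an arbitrary constant factor in accuracy along exponentially many prescribed directions.

\begin{lemma}\label{lem:lin}
For each $\delta\in(0,1]$ there are $b_0,c>0$, depending only on $\delta$, with the following property. Suppose $b\le b_0$, and fix at most $e^{cbn}$ vectors $v$ with $\|v\|_4^4\le24n/b^2$. From $U$, the receiver can estimate all the numbers $\ip v{Qz}$ to within $\delta n$, with probability $1-o(1)$ uniformly in $z\in[0,1]^n$.
\end{lemma}
\begin{proof}
Let $H=1750/\delta$. Obtain $\bar v$ from $v$ by zeroing the entries larger than $H/\sqrt b$ in absolute value. Then $\|v-\bar v\|^2\le24n/(bH^2)$. The receiver computes $\hat\lambda$ from $U$ and outputs
\[
\ip v{\hat\lambda}+\ip{\bar v}{1-e^{\hat\lambda}U}.
\]
Let $y=\lambda-\hat\lambda\in[-1,1]^n$. By Lemma \ref{lem:est} we may restrict to the event $\|y\|\le70\rho$. The output minus $\ip v\lambda$ equals
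\[
-\ip{v-\bar v}y+\ip{\bar v}{1-e^{-y}-y}-\ip{\bar ve^{\hat\lambda}}\kappa
-\ip{\bar ve^{\lambda}}\zeta-\ip{\bar v(e^{\hat\lambda}-e^\lambda)}\zeta .
\]
We show that each term is at most $\delta n/5$ in absolute value.

The first is at most $350n/H=\delta n/5$. Since $|1-e^{-y_t}-y_t|\le y_t^2$, the second is at most $4900H\sqrt b\,n$. The third is at most $6H\sqrt b\,n$. These two bounds suffice if $b_0$ is small.

In the fourth term, $\bar ve^\lambda$ is a fixed vector of squared norm at most $9H^2n/b$. By \eqref{eq:tail}, the term exceeds $\delta n/5$ with probability at most $2\exp(-\delta^2bn/(225H^2))$. We set $c=\delta^2/(450H^2)$ and take a union bound over $v$.

In the fifth term $\hat\lambda$ depends on $\zeta$, so we also take a union bound over the at most $71^{2bn}$ net points within $70\rho$ of $\lambda$. For each of them, the vector paired with $\zeta$ has norm at most $(3H/\sqrt b)\cdot70\rho=210H\sqrt n$. The total failure probability is at most
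\[
2e^{cbn}\,71^{2bn}\exp\big(-\delta^2n/(1050H)^2\big),
\]
which is $o(1)$ if $b_0$ is small.
\end{proof}

\subsection{Two Codes}
The first code places a constant fraction of the energy of each binary codeword in a given band.

\begin{lemma}\label{lem:code}
Let $V$ be the band of width $s$, and suppose $S(s)\ge r>0$. There are $\lfloor e^{d/100}\rfloor$ words $x^m\in\{0,1\}^n$ and vectors $g^m,v^m\in V$ with $Q^{\top}v^m=g^m$ such that, for all $m\ne m'$,
\[
\|g^m\|^2\le2n,\qquad\|v^m\|_4^4\le\frac{24n}{r^2},\qquad
\ip{g^m}{2x^m-1}\ge\frac n2,\qquad\ip{g^m}{2x^{m'}-1}\le\frac n4 .
\]
Moreover, $\|Q(x^m-x^{m'})\|\ge\sqrt{rn}/16$.
\end{lemma}
\begin{proof}
Let $g=\sqrt{n/d}\,\Pi G$ with $G$ standard Gaussian, and let $x_i=\mathbf 1\{g_i>0\}$. Each $g_i$ is standard normal. With probability $1-o(1)$ we have $\|g\|^2\le2n$, since $d\|g\|^2/n$ is chi-squared with $d$ degrees of freedom. The quantity $\ip g{2x-1}=\|g\|_1$ has mean $\sqrt{2/\pi}\,n$ and is $(n/\sqrt d)$-Lipschitz in $G$, so it is at least $n/2$ with probability $1-o(1)$.

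The solution $v\in V$ of $Q^\top v=g$ is Gaussian with circulant covariance. Each entry has variance $d^{-1}\sum_{j\le d}\sigma_j^{-2}\le2/r$. By Markov's inequality, $\|v\|_4^4\le24n/r^2$ with probability at least $1/2$.

For an independent word $x'$, the variable $\ip g{2x'-1}$ is conditionally a centered Gaussian of variance at most $n^2/d$. It exceeds $n/4$ with probability at most $e^{-d/32}$. Now draw $4\lfloor e^{d/100}\rfloor$ independent samples. With probability $1-o(1)$, every pair satisfies the fourth condition and at least a quarter of the samples satisfy the first three.

Finally, $2\ip{g^m}{x^m-x^{m'}}\ge n/4$ gives $\|\Pi(x^m-x^{m'})\|\ge\sqrt n/(8\sqrt2)$, and $\sigma_d\ge\sqrt{r/2}$.
\end{proof}

The second code handles laws with a large atom, which by \eqref{eq:basic} include all laws with large $b$.

\begin{lemma}\label{lem:atom}
If $p_j\ge\alpha>0$ for some $j$, then $\Cr\ge((1-2\eps)\alpha/32)^2$. If also $\eps<\alpha/16$, then $\Ca\ge(\alpha/32)^2$.
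\end{lemma}
\begin{proof}
Let $\gamma=(1-2\eps)\alpha/16$ and draw $\lfloor e^{\gamma^2n/4}\rfloor$ independent uniform codewords. Give a word $x$ the score $\sum_{i\le n-j}(2x_i-1)(1-U_{i+j})$. For the transmitted word, each summand has expectation at least
\[
\tfrac12(1-2\eps)\,p_j\prod_{l\ne j}(1-p_l/2)\ge4\gamma .
\]
Changing the value, flip and delay of one symbol changes the score by at most 4. By the bounded differences inequality, the score is at least $3\gamma n$ with probability $1-o(1)$. Any other codeword is independent of $U$, so its score exceeds $\gamma n$ with probability at most $e^{-\gamma^2n/2}$. Hence, for some fixed code, the transmitted word wins by a margin of $2\gamma n$ with probability $1-o(1)$.

Against an adversary, use the code built for zero noise, so that $\gamma=\alpha/16$. Flipping $\eps n$ bits changes at most $\eps n$ entries of $U$, and thus changes each score by less than $\gamma n$.
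\end{proof}

\subsection{Poisson Approximation}
The counts $N_t$ are dependent, and their dependence could carry information that their means do not. The next lemma bounds this effect. Write $\Poi(\lambda)$ for the product of Poisson laws with means $\lambda_t$, and put
\[
\Phi(\eta)=\int_0^1\log\big(1+2S(u)/\eta^2\big)\,du\ \le\ 4b/\eta^2 .
\]

\begin{lemma}\label{lem:poi}
Fix $\eta\in(0,1/2]$. For $z\in[\eta,1-\eta]^n$ and $\lambda'\in[\eta,1]^n$,
\[
\KL\big(\mu_z\,\|\,\Poi(\lambda')\big)\le n\Phi(\eta)+\|Qz-\lambda'\|^2/\eta+o(n).
\]
\end{lemma}
\begin{proof}
In this proof let $\lambda=Pz$, $\nu=\Poi(\lambda)$ and $\pi_{ti}=P_{ti}z_i$. The log-likelihood ratio of two Poisson products is affine in $N$, and $\mu_z$ has the same mean as $\nu$. Therefore
\[
\KL(\mu_z\|\Poi(\lambda'))=\KL(\mu_z\|\nu)+\sum_t\Big(\lambda_t\log\frac{\lambda_t}{\lambda'_t}-\lambda_t+\lambda'_t\Big).
\]
The sum is at most $\sum_t(\lambda_t-\lambda'_t)^2/\lambda'_t$, which is at most $\|Qz-\lambda'\|^2/\eta+o(n)$ by \eqref{eq:circ}.

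It remains to bound $\KL(\mu_z\|\nu)\le\log\E_\nu(\mu_z/\nu)^2$. Omit the coordinates with $\lambda_t=0$, which vanish under both laws. Define the Charlier polynomials $c_m$, for multi-indices $m$, by
\[
\prod_te^{-\lambda_tu_t}(1+u_t)^{N_t}=\sum_mc_m(N)\frac{u^m}{m!}.
\]
They form a complete orthogonal system in $L^2(\nu)$, with $\E_\nu c_m^2=m!\lambda^m$. Under $\mu_z$, the left side has expectation
\[
F(u)=\prod_i(1+w_i)e^{-w_i},\qquad w_i=\sum_t\pi_{ti}u_t .
\]
Let the $u_t$ be independent circular complex Gaussians with $\E|u_t|^2=1/\lambda_t$. The monomials $u^m$ are orthogonal, and $\E|u^m|^2=m!/\lambda^m$. Two applications of Parseval's identity give
\[
\E_\nu(\mu_z/\nu)^2=\sum_m\frac{(\E_{\mu_z}c_m)^2}{m!\lambda^m}=\E|F(u)|^2\le\E\exp\Big(\sum_i|w_i|^2\Big),
\]
where the last step uses $|1+w|^2\le\exp(2\,\mathrm{Re}\,w+|w|^2)$.

Put $A_{ti}=\pi_{ti}/\sqrt{\lambda_t}$. For real $v$, Cauchy--Schwarz gives
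\[
\|A^\top v\|^2\le\sum_i\Big(\sum_t\pi_{ti}\Big)\Big(\sum_t\frac{\pi_{ti}v_t^2}{\lambda_t}\Big)\le(1-\eta)\|v\|^2 .
\]
So the Gaussian expectation is finite and equals $\det(I-AA^\top)^{-1}$. Since $(1-a)^{-1}\le1+a/\eta$ for $0\le a\le1-\eta$, we obtain $\KL(\mu_z\|\nu)\le\log\det(I+AA^\top/\eta)$.

All but $O(1)$ rows have $\tau_t\le1/2$, and hence $\lambda_t\ge\eta/2$. By Fischer's determinant inequality, deleting the other rows lowers the log-determinant by at most $O(1)$. The $j$th singular value of the remaining matrix is at most $\sqrt{2/\eta}$ times that of $P$. By \eqref{eq:circ} and Mirsky's inequality, the vectors of singular values of $P$ and $Q$ are at distance $o(\sqrt n)$. The function $\sigma\mapsto\log(1+2\sigma^2/\eta^2)$ is Lipschitz, so the log-determinant is at most $n\Phi(\eta)+o(n)$.
\end{proof}

We use this lemma with the covering bound of \cite{YB99}. If message $m$ gives $N$ the law $\mu^m$, then for any laws $\nu_1,\dots,\nu_J$,
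\begin{equation}\label{eq:cover}
I(\text{message};N)\le\log J+\max_m\min_j\KL(\mu^m\|\nu_j).
\end{equation}
To see this, compare each $\mu^m$ with the uniform mixture of the $\nu_j$. As $Y$ is a function of $N$, Fano's inequality turns \eqref{eq:cover} into a bound on the rate for every $k$.

\subsection{Proof of Theorem \ref{thm:rand}}
\begin{proof}
\textbf{Lower bounds.} Let $0\le\eps<1/2$ and $a=141/(1-2\eps)$. Lemma \ref{lem:net}(c) gives vectors $u^m\in[0,1]^n$ whose images under $Q$ are $a\rho$ apart. To send $m$, set each bit $i$ to 1 independently with probability $u_i^m$. Then $N\sim\mu_{z^m}$ with $z^m=\eps+(1-2\eps)u^m$, and the points $Qz^m$ are $141\rho$ apart. By Lemma \ref{lem:est}, the one nearest to $\hat\lambda$ is correct with probability $1-o(1)$. Fixing the best outcome of the sender's coins makes the code deterministic. Thus $\Cr\ge W-K_\eps b$.

Next we show that $\Cr\ge c'_\eps b$ for some $c'_\eps>0$. Take $b_0$ and $c$ from Lemma \ref{lem:lin} with $\delta=(1-2\eps)/20$. If $b>b_0$, apply Lemma \ref{lem:atom} with $\alpha=b_0^2$.

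If $b\le b_0$, take the code of Lemma \ref{lem:code} with $s=r=b$, and keep $\min\{\lfloor e^{d/100}\rfloor,\lfloor e^{cbn}\rfloor\}$ of its words. Define the score of message $m$ as
\begin{equation}\label{eq:score}
\ip{g^m}{2z-1}=2\ip{v^m}{Qz}-\ip{g^m}1 .
\end{equation}
By Lemma \ref{lem:lin}, the receiver learns every score to within $2\delta n$. When $x^m$ is sent, $2z-1=(1-2\eps)(2x^m-1)$. The score of $m$ then exceeds all others by at least $(1-2\eps)n/4>4\delta n$, so the largest estimate identifies $m$.

Together the two bounds give $W\le(1+K_\eps/c'_\eps)\Cr$.

\medskip\noindent\textbf{Upper bounds.} Let $\eps>0$. A codeword $x$ produces $\mu_z$ with $z=\eps+(1-2\eps)x$. Some $\lambda'\in\Net$ is within $4\rho$ of $Qz$. So is $\max\{\lambda',\eps\}$, because $Qz\ge\eps$. Apply \eqref{eq:cover} to the laws $\Poi(\max\{\lambda',\eps\})$. Lemmas \ref{lem:net}(b) and \ref{lem:poi} give
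\[
\Cr\le W+b+4b/\eps^2+16b/\eps\le W+13b/\eps^2 .
\]
Since $b\le W$, both upper bounds follow.
\end{proof}

\section{Blind Adversary Channel}
A blind adversary can remove the logarithmic term of $W$, but cannot change the order of the usable bandwidth.

\begin{theorem}\label{thm:blind}
There are absolute constants $\eps_0,c_0>0$ such that, for $0<\eps\le\eps_0$, every delay law and every $k$,
\[
c_0b\le\Cb\le74\,b/\eps^2 .
\]
\end{theorem}
\begin{proof}
\textbf{Lower bound.} Take $b_0$ and $c$ from Lemma \ref{lem:lin} with $\delta=1/40$. Let $\eps_0=\min\{2^{-11},b_0^2/20\}$. If $b>b_0$, Lemma \ref{lem:atom} with $\alpha=b_0^2$ bounds $\Ca$, and hence $\Cb$, below by an absolute constant.

Suppose $b\le b_0$. Use the code of Lemma \ref{lem:code} and the scores \eqref{eq:score} as in the last proof. Condition on the word $z\in\{0,1\}^n$ into which the adversary turns $x^m$. The delays are independent of $z$, so $N\sim\mu_z$ and Lemma \ref{lem:lin} applies. The flips move each score by at most $\sqrt{2n}\cdot2\sqrt{\eps n}\le n/16$. The score of $m$ still leads by at least $n/8>4\delta n$, and decoding succeeds with probability $1-o(1)$. The rate is $\min\{c,1/100\}\,b$.

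\medskip\noindent\textbf{Upper bound.} As in \cite{KS11,IMTY12}, the adversary rounds the signal to one of few possibilities. Here it rounds the projection to the band $V$ of width $b$.

Give $V$ the norm whose unit ball is $\Pi[-1,1]^n$. Let $\mathcal U\subseteq[0,1]^n$ be a maximal set whose projections are $\eps/4$-separated in this norm. The set $\Pi[0,1]^n$ is a ball of radius $1/2$, so comparing volumes gives $|\mathcal U|\le(1+4/\eps)^d$.

Given a codeword $x$, put $y=(1-\eps)x+\eps/2$. By maximality, there are $u\in\mathcal U$ and $w\in[-\eps/4,\eps/4]^n$ with $\Pi(y+w)=\Pi u$. Let $z=y+w$ and $\eta=\eps/4$. Then $z\in[\eta,1-\eta]^n$, and $|z_i-x_i|\le3\eps/4$ for all $i$.

The adversary flips each bit $i$ independently with probability $|z_i-x_i|$, which produces $\mu_z$. It exceeds its budget with probability $o(1)$, and abstaining in that case changes the error probability by $o(1)$. By \eqref{eq:out}, $\|Qz-Qu\|\le2\rho$. Applying \eqref{eq:cover} and Lemma \ref{lem:poi} to the laws $\Poi(\max\{Qu,\eta\})$ gives
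\[
\Cb\le b\log(1+4/\eps)+64b/\eps^2+16b/\eps\le74\,b/\eps^2 .\qedhere
\]
\end{proof}

\section{Delay-Aware Adversary Channel}
Against an adversary who sees the delays, only frequencies attenuated by a bounded factor remain useful.

\begin{theorem}\label{thm:aware}
There is an absolute constant $K$ such that, for $0<\eps<1/2$, every delay law and every $k$,
\[
\frac{\eps^2}{100}\,\beta(K\sqrt\eps)\le\Ca\le\frac{\beta(r)}r,\qquad\text{where }r=10^{-8}\eps^6 .
\]
\end{theorem}
\begin{proof}
\textbf{Lower bound.} If $b>5\sqrt\eps$, Lemma \ref{lem:atom} with $\alpha=25\eps$ gives $\Ca\ge\eps^2/2$.

Suppose $b\le5\sqrt\eps$. We may assume that $s=\beta(K\sqrt\eps)$ is positive, and then $S(s)\ge K\sqrt\eps$. Lemma \ref{lem:code} gives a code of rate $s/100$ whose images under $Q$ are at least $\sqrt K\eps^{1/4}\sqrt n/16$ apart. Let $U$ be the indicator of the slots that would be empty if the codeword $x$ were left alone. The received indicator $U'$ differs from $U$ in at most $\eps n$ places. By Lemma \ref{lem:est}, with probability $1-o(1)$,
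\[
\|\hat\lambda-Qx\|\le70\rho+11\sqrt{\eps n}\le168\,\eps^{1/4}\sqrt n
\]
whatever the adversary does. If $\sqrt K/16>336$, decoding to the nearest image succeeds.

\medskip\noindent\textbf{Upper bound.} If $b>r$, then $\beta(r)\ge b>r$ and the bound follows from $\Ca\le\log2$. So let $b\le r$. We use symmetrization, as for arbitrarily varying channels \cite{CN88}: the adversary makes pairs of messages produce the same output law.

Take the band of width $s=\beta(r)$, for which $S(s)=r$. Cover the ball of radius $\sqrt n$ in $V$ by at most $(3/\sqrt r)^d$ balls of radius $\sqrt{rn}$. Assign each message to a ball containing the projection of its codeword. If there are at least twice as many messages as balls, at least half of the messages can be matched into pairs that share a ball. By \eqref{eq:out}, the codewords $x,x'$ of such a pair satisfy $\|Q(x-x')\|^2\le6rn$.

On either codeword, the adversary first flips each bit independently with probability $\eta=\eps/4$. This gives laws $\mu_z$ and $\mu_{z'}$. By Lemma \ref{lem:poi}, both have divergence at most
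\[
4rn/\eta^2+6rn/\eta+o(n)\le80rn/\eps^2
\]
from the product law $\Poi(Qz)$.

Marton's inequality \cite{Mar96} states that a law $\mu$ and a product law $\nu$ on $n$ coordinates have a coupling whose expected Hamming distance is at most $\sqrt{n\,\KL(\mu\|\nu)/2}$. Joining two such couplings, we couple $N\sim\mu_z$ with $N'\sim\mu_{z'}$ so that $J=\{t:N_t\ne N'_t\}$ has $\E|J|\le13\sqrt r\,n/\eps$. Each $N_t$ is a sum of independent indicators with mean at most 1, so $\E N_t^2\le2$. By Cauchy--Schwarz,
\[
\E\sum_{t\in J}N_t\le\sqrt{2n\,\E|J|}\le0.06\,\eps n ,
\]
and the same holds for $N'$.

When $x$ is sent, the adversary knows $N$, because it sees the delays. It samples $N'$ from the coupling conditioned on $N$, and flips to 0 every 1 that arrives at a time in $J$. When $x'$ is sent it acts symmetrically. In both cases the resulting counts are zero on $J$ and equal to the common value of $N$ and $N'$ elsewhere. The two output laws coincide, so any decoder has average error at least $1/2$ on the pair.

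The first round uses more than $\eps n/2$ flips with probability $o(1)$. By Markov's inequality, the second does so with probability at most $0.12$. An adversary who abstains in these cases still forces average error at least $1/3$ on the pair. A reliable code therefore has fewer than $2(3/\sqrt r)^d$ messages, and $\Ca\le\beta(r)\log(3/\sqrt r)\le\beta(r)/r$.
\end{proof}

\section{Extensions and Alternative Models}\label{sec:ext}

\subsection{Max-Bounded and Average-Bounded Random Delays}
We now impose the two delay constraints of \cite{IMTY12}. Call a law \emph{max-bounded} by $D$ if it is supported in $[0,D]$, and \emph{average-bounded} by $D$ if its mean is at most $D$. Decrease $\eps_0$ if necessary so that $K\sqrt{\eps_0}\le1/2$.

\begin{theorem}\label{thm:thr}
Let $a=2$ for random noise with fixed $0<\eps<1/2$. Let $a=1$ for the blind adversary and $a=0$ for the delay-aware adversary, with fixed $0<\eps\le\eps_0$. Under either constraint, the infimum over delay laws of the capacity per slot is $\Theta((\log D)^a/D)$ as $D\to\infty$, uniformly in $k$.

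Consequently, if $D=o(M\log^aM)$ then the capacity is infinite for every choice of delay laws, and if $D=\Omega(M\log^aM)$ then it is finite for some choice.
\end{theorem}
\begin{proof}
A max-bounded law is average-bounded. It suffices to prove the lower bound for average-bounded laws and the upper bound for max-bounded laws.

\medskip\noindent\textbf{Infinite capacity regime.} We use the classical logarithmic integral argument \cite{Koo88}. Let $F(w)=\sum_jp_jw^j$. For $0<y<1$, convexity gives $F(y)\ge y^D$. Since $\log|F|$ is subharmonic in the disc,
\[
2D\log y\le\int_{-\pi}^{\pi}\frac{1-y^2}{|e^{i\theta}-y|^2}\log h(\theta)\,\frac{d\theta}{2\pi}.
\]
Divide by $-(1-y^2)$ and let $y\to1$. Fatou's lemma and $|e^{i\theta}-1|\le|\theta|$ give
\[
\int_{-\pi}^{\pi}\frac{\log(1/h(\theta))}{\theta^2}\,\frac{d\theta}{2\pi}\le D .
\]
The set $\{h\le S(u)\}$ has measure at least $1-u$. The integral of $\theta^{-2}$ over it is at least the integral over $\{|\theta|\ge\pi u\}$, which is $(1-u)/(\pi^2u)$. Hence
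\[
S(u)\ge e^{-20Du}\qquad(0<u\le1/2).
\]

This gives $\beta(1/2)=\Omega(1/D)$. At $u_0=(\log D)/(40D)$ it gives $S(u_0)\ge D^{-1/2}\ge u_0$, so $b\ge u_0$. Finally, either $W\ge b\ge D^{-3/4}$, or $b<D^{-3/4}$ and $W\ge\frac12u_0\log D^{1/4}$. In both cases $W=\Omega((\log D)^2/D)$. Theorems \ref{thm:rand}, \ref{thm:blind} and \ref{thm:aware} now give the three lower bounds. If $D=o(M\log^aM)$, we may replace $D$ by $\max\{D,\sqrt M\}$, and then $R(M)=\Omega(M\log^aM/D)\to\infty$.

\medskip\noindent\textbf{Finite capacity regime.} Let the delay be a sum of $m$ independent uniform variables on $\{0,\dots,\ell-1\}$, where $\ell=\lfloor D/m\rfloor$. Then $h(\theta)\le(\pi/(\ell|\theta|))^{2m}$, and so $S(u)\le(\ell u)^{-2m}$.

With $m=1$ we have $\beta(r)\le1/(\ell\sqrt r)$, which gives $\Ca=O(1/D)$. With $m=\lceil2\log D\rceil$ we have
\begin{equation}\label{eq:spline}
S(s)\le D^{-4}\qquad\text{at }s=e/\ell=O((\log D)/D).
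\end{equation}
Thus $b\le s$, and $W=O((\log D)^2/D)$ by \eqref{eq:basic}. Theorems \ref{thm:rand} and \ref{thm:blind} give the other two upper bounds. In each case $R(M)=O(1)$ when $D=\Omega(M\log^aM)$.
\end{proof}

\subsection{Removing Noise}
The main model of \cite{IMTY12} has no flips. Its threshold under random delays is the same as with random noise, but the formula for general laws does not carry over.

\begin{theorem}\label{thm:zero}
For $\eps=0$, the conclusions of Theorem \ref{thm:thr} hold with $a=2$. However, for $\eps=0$ and every $k$, the ratio $\Cr/W$ is unbounded over delay laws.
\end{theorem}
\begin{proof}
\textbf{The threshold.} The lower bounds of Theorem \ref{thm:rand} hold at $\eps=0$, so only the upper bound needs proof. Take the law in \eqref{eq:spline} and its band of width $s$. Let $\tilde N$ be the counts that would result, with the same delays, from random flips at rate $\eta=1/D$.

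Cover the ball of radius $\sqrt n$ in $V$ by $(3D)^d$ balls of radius $\sqrt n/D$. Apply $Q$ to the centers and clip the coordinates to $[\eta,1]$. By \eqref{eq:out}, for every $z\in[\eta,1-\eta]^n$ one of the resulting vectors $\lambda'$ has $\|Qz-\lambda'\|^2\le2n/D^2$. Also $\Phi(\eta)\le s\log(1+2D^2)+2D^{-2}$. By \eqref{eq:cover} and Lemma \ref{lem:poi},
\[
I(\text{message};\tilde N)/n\le s\log(3D)+\Phi(\eta)+2/D+o(1)=O((\log D)^2/D).
\]
We can recover $N$ from $\tilde N$ and the numbers of erased and inserted 1s arriving at each time. These are $2n$ nonnegative integer variables with mean at most $1/D$, so each has entropy $O((\log D)/D)$. The same bound therefore holds for $I(\text{message};N)/n$.

\medskip\noindent\textbf{Failure of the formula.} Let the delay be 0 with probability $\delta\in(0,1)$, and otherwise uniform on $\{D,\dots,2D-1\}$. As $D\to\infty$, we have $h(\theta)\to\delta^2$ for all $\theta\ne0$. Hence $b\to\delta^2$, and $W\to\delta^2$ by bounded convergence.

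Let the sender use only the first $D$ of every $3D$ slots. No delayed 1 ever lands in a used slot. The used slots thus form a memoryless Z-channel in which a 1 survives with probability $\delta$. Uniform inputs carry at least $(\delta/2)\log2$ nats per use, so $\Cr\ge(\delta/6)\log2$. Now let $\delta\to0$.
\end{proof}

\section{Discussion}
At a fixed positive noise rate, a channel with i.i.d.\ delays behaves like a linear filter followed by additive noise, even if the receiver sees only which slots are empty. Random flips leave the sender both bandwidth and signal-to-noise ratio. A blind adversary with a small budget leaves the bandwidth, and a delay-aware adversary leaves only the strongly transmitted frequencies. Unlike the thresholds for adversarial delays in \cite{IMTY12}, none of the resulting thresholds depends on $k$.

Several questions remain. The two bounds of Theorem \ref{thm:aware} use different levels, so they match up to a constant only for laws on which $\beta$ is comparable at those levels. We have not determined the largest noise rate for which Theorem \ref{thm:blind} holds, and our $\eps_0$ is very small. Without noise, Theorem \ref{thm:zero} shows that a formula for general laws must account for the sender's ability to silence the channel. Finally, our codes are not explicit and our decoders search exponentially large sets. It would be useful to reach the same rates efficiently.

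\end{document}
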